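# Advising a Stranger: Near-Optimal Recommendations under Unknown, Persistent Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation engine seldom knows how often its user will comply. It can learn this over time, but what it learns depends on what it recommends. We study this problem in the adherence-aware Markov decision processes (MDPs) of Grand-Clément and Pauphilet, who left open the case where adherence is drawn once and then persists. For any fixed number of user types, we give a fully polynomial-time approximation scheme. Its running time is polynomial in the number of bits of the discount factor, it requires no separation between types, and the user's actions may be hidden. For a single adherence level with an arbitrary distribution, we give a quasi-polynomial scheme. The first result holds for all multi-model MDPs. Both rest on an invariance principle for Bayesian control whose error does not grow with the horizon.

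## 1. Introduction

Advice is usually given to the same person many times. A physician who distrusts a decision aid today will probably distrust it next month, and a patient who skips doses tends to keep skipping them. The algorithm does not know at the outset whom it is advising. Each recommendation therefore both steers the system and tests the decision maker (DM).

Grand-Clément and Pauphilet (2022) model a DM who follows a recommendation with probability $\theta$ and otherwise follows her baseline policy. When $\theta$ is known, or is redrawn independently in every period, they reduce the search for optimal advice to an ordinary MDP. Their Table 1 marks the remaining case, random adherence that persists over time, as unknown. In that case good advice depends on the history. We ask whether it can still be computed efficiently, and we make three contributions.

**An approximation scheme for persistent adherence.** Suppose the DM has one of $K$ types, each with its own adherence levels and baseline. For fixed $K$, we compute $\epsilon$-optimal advice in time polynomial in the input length and $1/\epsilon$. The horizon may be exponentially long, the types may be exponentially hard to distinguish, and mistakes may be irreversible. If types differ only in one adherence level, we handle an arbitrary distribution in quasi-polynomial time.

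**Advice that is rarely revised.** Our policy follows a stationary deterministic recommendation and occasionally replaces it. The number of replacements is polynomial in the numbers of states, actions and types, and in $1/\epsilon$. The bound depends on neither the discount factor nor the transition probabilities.

**An invariance principle.** We show that a stream of faint evidence can be replaced by rare, stronger signals with nearly the same covariance, at almost no change in the optimal value. This holds even when the evidence is carried by the state transitions themselves.

Section 2 reviews related work, and Section 3 states the model and main results. Section 4 develops the method. Section 5 treats robust objectives and limitations. Proofs are in the appendices.

## 2. Literature review

Faros et al. (2023) and Chen et al. (2023) study how to learn adherence-aware advice from repeated experience. Our objective is the return along a single trajectory, including the cost of learning.

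Our model is a multi-model MDP (Steimle et al. 2021), also called a multiple-environment MDP. For fixed $K$, grid methods for partially observable MDPs (Lovejoy 1991) take time polynomial in the horizon $1/(1-\lambda)$, which is exponential in the input length. Without discounting, Raskin and Sankur (2014) showed that the value for two environments can be approximated, and that this is NP-hard when the accuracy is written in binary. For any number of environments, Chatterjee et al. (2025) gave an algorithm using doubly exponential space, and Bordais and Raskin (2026) reduced this to exponential space. These three papers also cover parity objectives, which we do not consider. To our knowledge, no fully polynomial scheme was known even for two environments.

Several ingredients of the proof are borrowed. Matching two moments goes back to Lindeberg and underlies the Markov chain approximations of Kushner and Dupuis (2001). Smoothing a Bellman inequality, and using it to justify piecewise constant controls, is due to Krylov (1999). Araman and Caldentey (2022) derive diffusion limits for sequential experimentation with weak signals. Solan (2003) proves horizon-independent perturbation bounds for known finite models. Those bounds depend on the number of states, so they do not apply to the space of posteriors. Our new step is a correction to the value function that gives such a bound in terms of the physical states alone.

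## 3. Modeling persistent adherence

### 3.1. Preliminaries

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,p_0,\lambda)$ with rewards $r_{sas'}\ge0$ and discount factor $\lambda\in(0,1)$. The DM has a hidden type $k\in\{1,\dots,K\}$, drawn once with probability $\mu_k$. Type $k$ has adherence levels $u^k_s\in[0,1]$ and a stationary, possibly randomized, baseline $\pi^k_{\sf base}$. All data are rational, with total encoding length $\ell$.

In state $s$, the algorithm recommends an action. The DM implements it with probability $u^k_s$ and otherwise samples from her baseline. The algorithm then observes the next state and a fixed function of the implemented action. This function may reveal the action or hide it completely.

A policy $\pi$ may use past observations and private coins. Writing $R_k(\pi)$ for its expected discounted return under type $k$, we want to solve

$$\sup_\pi\ \sum_k\mu_kR_k(\pi).\tag{1}$$

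With a common baseline and observed actions, this is the time-invariant random model of Grand-Clément and Pauphilet for a finitely supported law.

Let $\bar r_s=\max_a\sum_{s'}P_{sas'}r_{sas'}$. Let $\bar v$ be the largest optimal value, over initial states, of the nominal MDP with rewards $\bar r_s$. Thus $\bar v\le\max r/(1-\lambda)$. A policy is *$\epsilon$-optimal* if it comes within $\epsilon\bar v$ of (1).

Our policies track the likelihood of each type and follow a stationary deterministic recommendation between *revisions*. A polynomial-time test in each period decides whether to revise. Such a policy is *computable in time $T$* if each revision takes time at most $T$.

### 3.2. Main results

**Theorem 3.1.** *Let $z=2|\mathcal S||\mathcal A|K/\epsilon$. The value of (1) can be approximated within $\epsilon\bar v$ in time $\mathrm{poly}(\ell)\,z^{O(K)}$. An $\epsilon$-optimal policy with at most $z^{O(1)}$ revisions is computable in time $\mathrm{poly}(\ell)\,z^{O(K^2)}$.*

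The next result covers the time- and state-invariant random model, with no restriction on the number of types.

**Theorem 3.2.** *Suppose the baseline is known and $u_s=u$ for all $s$, where $u$ is drawn once from a law on $[0,1]$. Assume that its distribution function can be evaluated at rational points, within any $\delta>0$, in time polynomial in the input length and $1/\delta$. Then an $\epsilon$-optimal policy, and the optimal value within $\epsilon\bar v$, are computable in time $\exp(\log^{O(1)}(\ell/\epsilon))$.*

### 3.3. An example of slow learning

A patient's daily reading is good with probability $1/2+\delta$ if she takes her medication, and $1/2$ otherwise. Her adherence is $0.3$ or $0.7$, and only the readings are observed. A permanent change of therapy is available, but it benefits only the less adherent type.

If $1-\lambda$ is of order $\delta^2$, evidence and rewards accumulate on the same time scale. Learning is then neither negligible nor free. The posterior moves by about $\delta$ per period. On a grid of mesh $\zeta\gg\delta$, rounding erases these moves, while interpolation inflates their variance from about $\delta^2$ to about $\delta\zeta$. Yet the instance has only $O(\log(1/\delta))$ bits, so a polynomial algorithm cannot afford a mesh of order $\delta$.

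## 4. Analyzing persistent adherence

### 4.1. Stopping problems with a hidden type

Products and exponentials of vectors are coordinatewise. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the maximum norm. The letter $C$ denotes an absolute constant that may change from line to line.

A function of $w\in\mathbb R_+^K$ is *regular* if it is convex, positively homogeneous, nondecreasing, and between $0$ and $|w|$. Subadditivity and monotonicity make regular functions 1-Lipschitz in $\ell_1$.

A *stopping problem* has $n$ states, each with a finite and possibly empty set of actions. An action draws an observed outcome from a discrete *reference law* $\mathbb P$. The outcome determines the next state $s'$ and a *likelihood vector* $L\in\mathbb R_+^K$ with $\mathbb EL=\mathbf1$. Under type $k$ the outcome has law $L_k\mathbb P$, so the unnormalized posterior evolves by $w_{t+1}=w_tL$.

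Given regular stopping rewards $G(s,\cdot)$, the value is

$$U(s,w)=\sup\ \mathbb E\,G(s_\tau,w_\tau).$$

The supremum is over policies and bounded stopping times, and stopping is compulsory at states without actions. Allowing unbounded times, with reward zero if $\tau=\infty$, gives the same value. The reward of each policy is regular in $w$, and hence so is $U$. Dynamic programming gives, for every action,

$$U\ge G,\qquad U(s,w)\ge\mathbb E\,U(s',wL).\tag{2}$$

A *multi-model MDP* is specified by finitely many rational outcome probabilities $p_k(\omega\mid s,a)$ and terminal payoffs $g(s)\in[0,1]^K$. It is the stopping problem with $G(s,w)=w\cdot g(s)$ at terminal states and $G=0$ elsewhere. Its value $W$ does not depend on the reference law. We call it *affine* if there are rational $u_1<\dots<u_K$ such that each $p_k(\omega\mid s,a)$ is an affine function of $u_k$.

**Theorem 4.1.** *Consider a multi-model MDP and initial weights with $|w|=1$, of total encoding length $\ell$. Put $z=2nK/\epsilon$. The following can be computed with additive error $\epsilon$, in time $\mathrm{poly}(\ell)$ times the stated factor.*

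| | General | Affine |
|---|---|---|
| Value | $z^{O(K)}$ | $\exp(O(\log^3z))$ |
| Policy with at most $z^{O(1)}$ revisions | $z^{O(K^2)}$ | $\exp(O(\log^9z))$ |

No discounting or termination assumption is needed. The proof is in Appendices C and D. Appendix E deduces Theorems 3.1 and 3.2.

### 4.2. An invariance principle

Consider two stopping problems that differ only in their likelihood vectors, $L$ and $L'$. Suppose they contain a state $\dagger$ without actions, and let $q=q(s,a)$ be the reference probability of moving to it. The problems are *$(\eta,\Lambda)$-close* if, for every state, action and pair of types $k,l$:

1. $|L_k-L'_k|\le\eta\min(L_k,L'_k)$ for every outcome;
2. $\mathbb E\|L-\mathbf1\|^2$ and $\mathbb E\|L'-\mathbf1\|^2$ are at most $\Lambda q$;
3. $|\mathbb E[L_kL_l]-\mathbb E[L'_kL'_l]|\le\eta\Lambda q$;
4. $L_k,L'_k\ge1/2$ whenever $s'=\dagger$.

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. If $0<\epsilon\le1$, $\Lambda\ge1$ and $\eta\le\epsilon^4/(C_0nK^3\Lambda)$, then the values of two $(\eta,\Lambda)$-close problems satisfy $|U(s,w)-U'(s,w)|\le\epsilon|w|$.*

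Moments are not matched conditionally on the next state. A Taylor expansion therefore leaves a first-order error in every period, and the number of periods is unbounded. The proof, in Appendix A, subtracts from $U$ a small multiple of

$$\sum_j\big(U(j,w)-U(s,w)\big)_+ ,$$

where $j$ ranges over the states. This creates slack in (2) proportional to the change in value caused by the physical transition. After smoothing, the first-order error is a smaller multiple of the same quantity.

### 4.3. Solving multi-model MDPs

Fix a small rational $\epsilon>0$ and a nonempty set $J$ of types. Weights outside $J$ are zero, and vectors are restricted to $J$. Take the average of the laws of the types in $J$ as the reference law. The coordinates of $L$ then average to one, and

$$I(s,a):=\mathbb E\|L-\mathbf1\|^2\le K^2.$$

In the general case, put $\partial J=J$ and call every weight vector *admissible*. In the affine case, we use only sets $J$ of consecutive types, and $\partial J$ consists of the endpoints. A vector is then admissible if $w_k=f(u_k)$, where $f$ is a product of affine functions that are nonnegative between those endpoints. Admissibility is preserved by updating. Such an $f$ is log-concave, so the smallest weight is attained in $\partial J$.

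We first limit how much can be learned before a type is discarded. Put $c=\epsilon^3/(4K^2)$, and define a stopping problem $\mathcal P_J$ by two changes to the multi-model MDP.

- Stopping at a nonterminal state pays $G_J(s,w)=\max_{k\in\partial J}W(s,w-w_ke_k)$. At terminal states, $G_J$ is the original payoff.
- With probability $q=cI(s,a)$, a transition is replaced by a move to a new state $\dagger$, with $L=\mathbf1$ and payoff zero.

**Lemma 4.3.** *For admissible $w$, the value $U_J$ of $\mathcal P_J$ satisfies $U_J\le W\le U_J+2\epsilon|w|$.*

Next we concentrate the evidence into a few outcomes, which we call *loud*.

**Lemma 4.4.** *Let $0<h\le1/8$ be rational. After adding private coins to the outcomes, one can construct in polynomial time a problem $\mathcal P'_J$ that is $(4h,3/c)$-close to $\mathcal P_J$. Its likelihood vector equals $\mathbf1$ except on loud outcomes, which have reference probability at most $2I(s,a)/h^3$. In the affine case, its likelihood vectors are affine in $u_k$.*

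Both lemmas are proved in Appendix B. From now on we take

$$h=\left(\frac{\epsilon^4c}{C_1nK^4}\right)^2\tag{3}$$

for a sufficiently large integer constant $C_1$. Theorem 4.2 then applies to $\mathcal P_J$ and $\mathcal P'_J$.

In $\mathcal P'_J$ the posterior changes only polynomially many times in expectation. Between changes the problem is an ordinary MDP, which linear programming solves however long the wait. Dynamic programming over a net of posteriors, with induction on $|J|$, gives the value.

Obtaining a policy takes one more step, because the real system does not produce the signals of $\mathcal P'_J$. We collect the stationary policies found by the dynamic program. A second use of Theorem 4.2 shows that switching among them occasionally is nearly optimal in the real system. The value algorithm then selects each switch.

## 5. Extensions and discussion

### 5.1. Advice without a prior

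The scheme also approximates every achievable trade-off between types.

**Corollary 5.1.** *For fixed $K$, one can compute in time $\mathrm{poly}(\ell,1/\epsilon)$ policies $\pi^j$ and vectors $y^j$ with $R_k(\pi^j)\ge y^j_k$ and the following property. For every policy $\pi$, some convex combination of the $y^j$ is at least $R_k(\pi)-\epsilon\bar v$ in every coordinate $k$.*

A linear program over these vectors gives a lottery over policies that approximately minimizes worst-case regret. It can also maximize the average return subject to no type falling below its own baseline return, with error $\epsilon\bar v$ in the objective and the constraints.

### 5.2. Many adherence profiles

With state-dependent adherence, polynomial dependence on $K$ is impossible unless $\mathrm P=\mathrm{NP}$.

**Proposition 5.2.** *If $K$ is part of the input, approximating (1) within $\bar v/20$ is NP-hard, even with observed actions and a common deterministic baseline.*

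Both statements are proved in Appendix F.

### 5.3. Limitations

The exponents in our bounds are large, and the algorithms are not intended for direct implementation. We do not know whether Theorem 3.2 can be made fully polynomial. If adherence is drawn independently at many states, the number of types is exponential, and Theorem 3.1 gives no polynomial bound.

## Appendix A. Proof of Theorem 4.2

By symmetry, it suffices to prove $U'\le U+\epsilon|w|$.

**Step 1: creating slack.** Put $\kappa=\epsilon/(8n)$ and

$$H(s,w)=U(s,w)-\kappa\sum_j\big(U(j,w)-U(s,w)\big)_+ .$$

Then $|H-U|\le\epsilon|w|/8$, $|H|\le|w|$, and $H$ is 2-Lipschitz in $w$. Fix $(s,a)$ and define the random function $D(v)=|U(s',v)-U(s,v)|$. We have

$$|H(s',v)-H(s,v)|\le2D(v).\tag{4}$$

Let $Y_j=U(j,wL)-U(s',wL)$. Jensen's inequality and (2) give $\mathbb EY_j\ge U(j,w)-U(s,w)$. Hence $\mathbb E(Y_j)_+\ge(U(j,w)-U(s,w))_+$ for every $j$.

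For $j=s$ this lower bound is zero, and it can be improved. Since $\mathbb EY_s\ge0$, we have $\mathbb E(Y_s)_+\ge\frac12\mathbb E|Y_s|=\frac12\mathbb ED(wL)$. Summing over $j$ and using (2) again,

$$\mathbb EH(s',wL)\le H(s,w)-\tfrac\kappa2\,\mathbb ED(wL).\tag{5}$$

**Step 2: smoothing.** For $\beta\ge2$, consider the probability density

$$\rho(\xi)=\prod_{k=1}^K\frac{\beta}{\pi\cosh(\beta\xi_k)}.$$

It satisfies $|\partial_k\log\rho|\le\beta$ and $\int|e^{\xi_k}-1|\rho\le C/\beta$. Its partial derivatives of order at most three are bounded in absolute value by $C\beta^3\rho$. Define

$$\Phi(s,w)=\int H(s,we^\xi)\rho(\xi)\,d\xi,\qquad \bar D(w)=\int D(we^\xi)\rho(\xi)\,d\xi .$$

Take $\beta$ to be a large constant multiple of $1/\epsilon$. Then $\Phi$ is 4-Lipschitz and $|\Phi-U|\le\epsilon|w|/4$. Applying (5) at $we^\xi$ and integrating gives

$$\mathbb E\Phi(s',wL)\le\Phi(s,w)-\tfrac\kappa2\,\mathbb E\bar D(wL).\tag{6}$$

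Write $\Delta=\Phi(s',\cdot)-\Phi(s,\cdot)$ and $f(x)=\Phi(s,wx)$. Then

$$\Phi(s',wL')-\Phi(s',wL)=\big[\Delta(wL')-\Delta(wL)\big]+\big[f(L')-f(L)\big].\tag{7}$$

**Step 3: the first bracket.** By condition 1, $L'=Le^y$ with $\|y\|\le\eta$. A change of variables shows that the first bracket equals

$$\int\big[H(s',wLe^\xi)-H(s,wLe^\xi)\big]\big[\rho(\xi-y)-\rho(\xi)\big]\,d\xi .$$

We have $|\rho(\xi-y)-\rho(\xi)|\le(e^{\beta K\eta}-1)\rho(\xi)$. By (4), for large $C_0$ the bracket is at most

$$2(e^{\beta K\eta}-1)\bar D(wL)\le\tfrac\kappa2\bar D(wL).$$

The slack in (6) absorbs it.

**Step 4: the second bracket.** Since $f(x)=\int H(s,we^\xi)\rho(\xi-\log x)\,d\xi$, its partial derivatives of order at most three are bounded by $C\beta^3|w|$ on $[1/4,2]^K$. Let $T$ be its quadratic Taylor polynomial at $\mathbf1$. The equality of means and condition 3 give

$$|\mathbb ET(L')-\mathbb ET(L)|\le CK^2\beta^3\eta\Lambda q|w|.$$

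Put $Z=\|L-\mathbf1\|+\|L'-\mathbf1\|$. We claim that

$$|(f-T)(L')-(f-T)(L)|\le CK^3\beta^3\eta Z^2|w|.\tag{8}$$

If $\|L-\mathbf1\|\le1/2$, the segment from $L$ to $L'$ lies in $[1/4,2]^K$ and has length at most $2\eta$ in the maximum norm. Along it, each first partial derivative of $f-T$ is at most $CK^2\beta^3Z^2|w|$ in absolute value. This gives (8).

Otherwise $Z>1/2$ and $\|L-L'\|\le3\eta Z$. Each first partial derivative of $T$ on the segment is at most $CK\beta^3Z|w|$ in absolute value. Also $|f(L')-f(L)|\le4|w|\,\|L-L'\|$. This again gives (8).

By condition 2, $\mathbb EZ^2\le4\Lambda q$. Combining these estimates with (6) and (7),

$$\mathbb E\Phi(s',wL')\le\Phi(s,w)+CK^3\beta^3\eta\Lambda\,q|w|.\tag{9}$$

**Step 5: summing the errors.** Run any policy of the primed problem up to a bounded stopping time $\tau$. The process $|w_t|$ is a martingale, and $\dagger$ is entered at most once. Condition 4 therefore gives

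$$\mathbb E\sum_{t<\tau}q_t|w_t|\le2\,\mathbb E\big[|w_\tau|;\,s_\tau=\dagger\big]\le2|w|.$$

Sum (9) along the trajectory, and use $G\le U$ and $|\Phi-U|\le\epsilon|w|/4$. The result is

$$\mathbb EG(s_\tau,w_\tau)\le U(s,w)+\big(\epsilon/2+CK^3\beta^3\eta\Lambda\big)|w|.$$

For large $C_0$, the coefficient of $|w|$ is at most $\epsilon$. ∎

## Appendix B. Proofs of Lemmas 4.3 and 4.4

**Proof of Lemma 4.3.** Set $W(\dagger,\cdot)=0$. Then $W\ge G_J$, and $W$ satisfies the Bellman inequality of $\mathcal P_J$. Hence $U_J\le W$.

For the other inequality, take any policy of the multi-model MDP and any finite horizon. Let $\tau$ be the first time that the horizon is reached, the state is terminal, or $\min_kw_{t,k}<\epsilon|w_t|$. In the last case a smallest weight lies in $\partial J$, so $W(s_\tau,w_\tau)\le G_J(s_\tau,w_\tau)+\epsilon|w_\tau|$. The policy thus earns at most $\mathbb EG_J(s_\tau,w_\tau)+\epsilon|w|$.

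It remains to bound the loss from moves to $\dagger$. Let $Q(w)=\sum_kw_k^2/|w|$, which lies in $[0,|w|]$. Before time $\tau$, put $b=w_t/|w_t|$ and $m=b\cdot L\in(0,K]$. Then

$$\mathbb EQ(w_tL)-Q(w_t)=|w_t|\sum_kb_k^2\,\mathbb E\frac{(L_k-m)^2}{m}\ \ge\ \frac{\epsilon^2}{4K}I_t|w_t|.$$

Here we used $\|L-\mathbf1\|\le2\|L-m\mathbf1\|$, which holds because the coordinates of $L$ average to one. Summing over $t$ gives $\mathbb E\sum_{t<\tau}I_t|w_t|\le4K|w|/\epsilon^2$. Moves to $\dagger$ cost at most $c$ times this quantity, which is at most $\epsilon|w|$. ∎

**Proof of Lemma 4.4.** Leave the move to $\dagger$ unchanged, and work conditionally on its not occurring. Put $X=L-\mathbf1$ and $I=I(s,a)$.

If $I=0$, keep $L'=L=\mathbf1$ and call no outcome loud. If $I\ge h^3$, keep $L'=L$ and call every outcome loud. Otherwise let

$$A=\{\|X\|>h\},\qquad d=\mathbb E[X\mid A^c],\qquad\gamma=I/h^3.$$

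We have $\mathbb P(A)\le I/h^2\le h$. Since $\mathbb EX=0$,

$$\|\mathbb E[X;A^c]\|=\|\mathbb E[X;A]\|\le I/h,\qquad\|d\|\le2I/h.\tag{10}$$

On $A$, set $X'=X$. On $A^c$, draw three coins, independent given the outcome: a fair sign $\chi$, and Bernoulli variables $B_1,B_2$ with means $\|X\|^2/h^2$ and $\gamma$. Set

$$X'=\chi B_1\frac{hX}{\|X\|}+B_2\frac d\gamma,$$

where the first term is zero if $X=0$. Let $L'=\mathbf1+X'$. An outcome is loud if $A$ occurs, $B_1=1$ or $B_2=1$. This has probability at most $I/h^2+\gamma\le2I/h^3$.

By construction $\mathbb EX'=0$. The fair sign removes cross terms, so

$$\mathbb E[X'X'^{\top}]=\mathbb E[XX^{\top}]+\mathbb P(A^c)\,dd^{\top}/\gamma .$$

By (10), the entries of the last term are at most $4hI$ in absolute value. Also $\mathbb E\|X'\|^2\le2I+8hI\le3I$. On $A^c$ we have $\|X\|\le h$ and $\|X'\|\le h+2h^2$, which gives condition 1 with $\eta=4h$.

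Since $q=cI$, all four conditions hold with $\Lambda=3/c$. Finally, every value of $X'$ is a linear combination of values of $X$, so affine dependence is preserved. ∎

## Appendix C. Proof of Theorem 4.1: the value

Replacing $g_k$ by $w_kg_k$, and $w$ by the uniform vector, divides the payoff of every policy by $K$. We may therefore assume uniform initial weights. We obtain error $O(K\epsilon)$, and rescale $\epsilon$ at the end.

**Step 1: limiting the loud outcomes.** In $\mathcal P'_J$, loud outcomes have the same total probability under every type in $J$, because $L'=\mathbf1$ elsewhere. This probability is at most $2q/(ch^3)$. As $\dagger$ is entered at most once, their expected number is at most $2/(ch^3)$. By Markov's inequality, forcing a stop after

$$N=\lceil2/(ch^3\epsilon)\rceil$$

loud outcomes costs at most $\epsilon|w|$. Put $\zeta=\epsilon/N$.

**Step 2: nets.** We construct sets $\mathcal B_{J,j}$ of probability vectors for $0\le j\le N$. For the full set of types, $\mathcal B_{J,0}$ contains only the uniform vector. Every other set is a maximal $\zeta$-separated subset, in $\ell_1$, of the following candidates after normalization. Zero vectors are omitted.

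- For $\mathcal B_{J,j+1}$, the candidates are the vectors $bL'$ with $b\in\mathcal B_{J,j}$ and $L'$ arising from a loud outcome.
- For $\mathcal B_{J,0}$, they are the restrictions to $J$ of points in $\mathcal B_{J\cup\{k\},j}$, over all $j$ and all $k\notin J$ with $k\in\partial(J\cup\{k\})$.

Each point is admissible and is a product of at most $KN$ likelihood vectors. It therefore has polynomial encoding length.

**Step 3: dynamic programming.** Process sets $J$ by increasing size, and $j$ downward from $N$. At level $N$ one must stop. For $j<N$ and $b\in\mathcal B_{J,j}$, solve the following ordinary MDP.

- Outcomes have probabilities $\mathbb P(\omega)\,b\cdot L'(\omega)$.
- Stopping pays the estimate of $G_J(s,b)$ read from the tables for smaller sets.
- A loud outcome ends the MDP and pays the level-$(j+1)$ entry for the new state and the nearest posterior.

Linear programming gives its value and an optimal stationary deterministic policy $\pi_{j,b}$, where stopping counts as an action. We can assume this policy terminates almost surely, by making it stop in any class where it would run forever and earn zero. Round the table entries to multiples of $\zeta$.

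An error in terminal payoffs changes an MDP's value by no more than that error. Each level thus adds error at most $2\zeta$, for $O(\epsilon)$ in total. Step 1, Theorem 4.2 and Lemma 4.3 add another $O(\epsilon)$. By induction on $|J|$, the level-zero table approximates $W$ within $O(|J|\epsilon)$.

Now consider the policy that remembers $(j,b)$, plays $\pi_{j,b}$, and updates its memory at loud outcomes as above. Its reward from each memory state is 1-Lipschitz in the true weights. The same induction, with policy evaluation in place of maximization, shows that

$$\text{this policy earns at least }W-O(K\epsilon)\text{ in }\mathcal P'_J.\tag{11}$$

**Step 4: running time.** In general there are at most $2^K$ sets $J$. By a volume bound, each net has at most $(3/\zeta)^K$ points. Since $N$ and $1/\zeta$ are polynomial in $z$, the general bound follows.

In the affine case there are at most $K^2$ sets $J$. Apply the next lemma with $d=KN$ and $\delta=\zeta/(8K)$. After normalization, each of its balls has $\ell_1$ diameter below $\zeta$, so it contains at most one net point. ∎

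**Lemma C.1.** *Let $d\ge2$ and $0<\delta<1/2$. Consider the vectors $(f(u_k))_{k\le K}$ with largest entry one, where $f$ is a product of at most $d$ affine functions that are nonnegative on $[u_1,u_K]$. They can be covered by $(K+1)\exp(O(\log^3(d/\delta)))$ balls of radius $\delta$ in the maximum norm.*

*Proof.* The function $f$ is unimodal. Split the points $u_k$ at a mode into two blocks, in one of at most $K+1$ ways. On the convex hull of each block, $f$ is monotone and hence at most one. After rescaling, it suffices to cover products with $0\le f\le1$ on $[0,1]$.

Markov's polynomial inequality gives $|f'|\le2d^2$. We may therefore ignore points within $\delta/(8d^2)$ of the endpoints. Cover the rest by $O(\log(d/\delta))$ intervals $[x-r,x+r]$ with $r=\min(x,1-x)/2$. Unless $f\equiv0$, its roots are real and lie outside $(0,1)$. Thus, for $|t|\le1$,

$$\log f(x+rt)=\log f(x)+\sum_{i\ge1}a_it^i,\qquad|a_i|\le d2^{-i}.$$

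If $\log f(x)<\log(\delta/4)-d$, approximate $f$ by zero on the interval. Otherwise keep $\log f(x)$ and the first $O(\log(d/\delta))$ coefficients. Each can be rounded to one of $\mathrm{poly}(d/\delta)$ values, with total error at most $\delta/4$. Multiplying the counts over coefficients and intervals proves the lemma. ∎

## Appendix D. Proof of Theorem 4.1: the policy

Start from any state and weights on a set $J$ of types. Apply Appendix C to this instance, including its reduction to uniform weights. Let $\mathcal L$ contain the policies $\pi_{j,b}$ for this $J$ and the policy that always stops. Call an outcome *silent* if it is neither loud nor a move to $\dagger$.

**Step 1: a restricted problem.** Let $\mathcal E$ be the problem $\mathcal P_J$, with the private coins of Lemma 4.4 and one restriction: the controller selects a member of $\mathcal L$ and can select again only after a loud outcome. The real likelihood vectors $L$ are used.

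This is a multi-model MDP. Its state records the selected policy. Stopping leads to a choice of $k\in\partial J$, followed by a copy of the original MDP with $g_k=0$. It has $O(n(|\mathcal L|+K))$ states, and it is affine if the original is.

Since $L_k\le K$, the expected number of selections under each type in $J$ is at most

$$N_1=1+2K/(ch^3).$$

Steps 2 and 3 show that the value of $\mathcal E$ is at least $W-O(K\epsilon)$.

**Step 2: comparing whole epochs.** An *epoch* runs one member of $\mathcal L$ until it stops, reaches a state without actions, produces a loud outcome, or *overflows*. Overflow means that after a silent outcome the product $M_t$ of the real likelihood vectors in the epoch satisfies $\|M_t-\mathbf1\|>\sqrt h$. Epochs end almost surely under the reference law.

Treat each epoch as a single transition, with $\mathcal L$ as the action set. A decision to stop leads to a copy of the current state with no actions and the same stopping reward. This defines two stopping problems on at most $2n+1$ states. Their likelihood vectors $M$ and $M'$ are the products of the $L$'s and of the $L'$'s over the epoch.

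Before the last transition, $M'_t=\mathbf1$ and $\|M_t-\mathbf1\|\le\sqrt h$. Thus condition 1 holds with $\eta=C\sqrt h$, and condition 4 holds. The probability of ending at $\dagger$ is $c\,\mathbb E\sum_tI_t$.

Let $\Sigma_t$ and $\Sigma'_t$ be the one-step covariance matrices of $L$ and $L'$. The stopped products are bounded martingales, so

$$\mathbb E[M_kM_l]-1=\mathbb E\sum_tM_{t,k}M_{t,l}\Sigma_{t,kl},\qquad \mathbb E[M'_kM'_l]-1=\mathbb E\sum_t\Sigma'_{t,kl}.$$

We have $|\Sigma_{t,kl}|\le I_t$ and $|\Sigma_{t,kl}-\Sigma'_{t,kl}|\le4hI_t$. The two expressions therefore differ by at most $C\sqrt h\,\mathbb E\sum_tI_t$. Summing the diagonal terms bounds $\mathbb E\|M-\mathbf1\|^2$ and $\mathbb E\|M'-\mathbf1\|^2$ by $CK\,\mathbb E\sum_tI_t$.

Hence the two epoch problems are $(C\sqrt h,CK/c)$-close. By (3) and Theorem 4.2, their values differ by at most $\epsilon$. The policy in (11) is available in the primed epoch problem, since it can keep its selection after an overflow. The unprimed epoch problem thus has value at least $W-O(K\epsilon)$.

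**Step 3: overflows are rare.** Let $p=\pm1/h$. For $|x|\le h\le1/8$, Taylor's theorem gives $(1+x)^p\le1+px+3x^2/h^2$. When $0<I<h^3$, a silent outcome requires $A^c$ and $B_2=0$. By (10),

$$\mathbb E[L_k^p;\text{silent}]\le(1-\gamma)(1+4I/h^2)=(1-\gamma)(1+4h\gamma)\le1.$$

The bound by one is trivial when $I=0$ or $I\ge h^3$. So $M_{t,k}^p$, set to zero at the first outcome that is not silent, is a nonnegative supermartingale.

By the maximal inequality, an epoch overflows with reference probability at most $2K(1+\sqrt h)^{-1/h}\le CKh^4$. Under a type in $J$ the probability is at most twice as large, because $M_k\le2$ at an overflow.

Any policy of the unprimed epoch problem can be followed in $\mathcal E$ until its first overflow. The loss is at most $N_1\cdot CKh^4$, which is at most $\epsilon$ by (3). This proves the claim of Step 1.

**Step 4: making the selections.** Let $N_2=\lceil N_1/\epsilon\rceil$. At each selection, apply Appendix C to $\mathcal E$ and estimate the value of every member of $\mathcal L$ within $\epsilon/N_2$. Select a member with the largest estimate. The posterior is needed only to comparable precision.

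Under each type in $J$, every selection ends almost surely. Indeed, a closed class of silent transitions must have $I=0$ throughout, since otherwise it leads to $\dagger$. It would then be closed under the reference law too, which Appendix C excluded.

We may therefore sum the Bellman equation of $\mathcal E$ along the trajectory. The first $N_2$ selections lose at most $2\epsilon$ in total. The policy gives up, and keeps an arbitrary stationary recommendation, if it needs more selections, if the simulated move to $\dagger$ occurs, or if it sees an outcome impossible under $J$. By Markov's inequality, the cap on selections costs at most $\epsilon$.

When a selected policy stops, use the value algorithm to find $k\in\partial J$ attaining $G_J$ within $\epsilon$. Discard that type and restart the construction, giving up if no weight remains.

There are at most $K$ rounds. Each loses $O(K^2\epsilon)$ after undoing the reduction to uniform weights. The total loss is $O(K^3\epsilon)$, with at most $KN_2+1$ revisions. Rescale $\epsilon$.

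Finally, $|\mathcal L|$ is $z^{O(K)}$ in general and $\exp(O(\log^3z))$ in the affine case. Substituting the size of $\mathcal E$ into the value bounds gives the stated running times. ∎

## Appendix E. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Assume $\bar v>0$. Let $r^k_{sa}\le\bar r_s$ be the expected reward when $a$ is recommended to type $k$ in state $s$. Build a multi-model MDP whose first step samples from $p_0$ and whose later steps are as follows.

With probability $\epsilon\bar r_s/\bar v$, it terminates with payoff $r^k_{sa}/\bar r_s$. Otherwise, with probability $1-\lambda$, it terminates with payoff zero. Otherwise it makes the original transition and reveals the original observation.

This MDP has $O(|\mathcal S||\mathcal A|)$ states. The payoff of $\pi$ under type $k$, multiplied by $\bar v/\epsilon$, is

$$\mathbb E_k\sum_t\lambda^tr^k_{s_ta_t}\prod_{j<t}\big(1-\epsilon\bar r_{s_j}/\bar v\big).$$

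This is at most $R_k(\pi)$. The shortfall is at most

$$\frac\epsilon{\bar v}\,\mathbb E_k\sum_j\bar r_{s_j}\sum_{t>j}\lambda^t\bar r_{s_t}\le\epsilon\,\mathbb E_k\sum_j\lambda^j\bar r_{s_j}\le\epsilon\bar v.$$

Apply Theorem 4.1 with accuracy $\epsilon^2$ and rescale. ∎

**Proof of Theorem 3.2.** The same reduction gives outcome probabilities $p_u=(1-u)p^0+up^1$ and terminal payoffs that are affine in $u$. Write $v(\pi,u)\in[0,1]$ for the payoff in this MDP, and let $\epsilon$ now denote the accuracy sought there. Let

$$b=\Big\lceil\log_2\frac{2}{\epsilon(1-\lambda)}\Big\rceil,\qquad\delta=\frac\epsilon n,\qquad\nu=\Big(\frac{\epsilon\delta}{Cb}\Big)^2.$$

Use the grid with odds $u/(1-u)=(1+\nu)^i$ for $|i|\le\lceil2b/\nu\rceil$. Its size $K$ is polynomial in $\ell/\epsilon$. Round each $u$ up to the grid, or down if it exceeds the last point.

We show that each policy $\pi$ can be converted into a policy $\tilde\pi$ such that

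$$v(\tilde\pi,u')\ge v(\pi,u)-O(\epsilon)\quad\text{whenever }u,u'\text{ round to the same point.}\tag{12}$$

By (12), the original and rounded laws have optimal values within $O(\epsilon)$. Moreover, a near-optimal policy for the rounded law converts into one for the original law. The masses of the rounded law can be computed within $\epsilon/K$ each. The affine case of Theorem 4.1 then completes the proof.

*The conversion.* Let $f_t$ be the likelihood function at time $t$, which is log-concave in $u$. Call a grid point *plausible* if its likelihood is at least $\epsilon/K$ times the maximum over the grid. Put $d=\lceil\delta/\nu\rceil$. The policy $\tilde\pi$ follows $\pi$ until the time $T$ when all plausible points lie within $2d$ grid steps of each other. It then follows an optimal stationary policy for one of them.

*A bound on the information collected.* Fix a grid point $x$, and put

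$$F(s,a)=x^2(1-x)^2\sum_\omega\frac{(p^1(\omega)-p^0(\omega))^2}{p_x(\omega)}\le1.$$

If $u$ has log-odds distance $\alpha\le1$ from $x$, then $p_u/p_x\in[e^{-\alpha},e^\alpha]$. The chi-square divergence between these laws is within constant factors of $\alpha^2F$. Because the likelihood ratio is bounded, so are the squared Hellinger distance and the Kullback–Leibler divergence.

Under $x$, likelihood ratios are nonnegative supermartingales. By the maximal inequality and a union bound, $x$ remains plausible forever with probability at least $1-\epsilon$.

Let $x^\pm$ be the grid points $d$ steps from $x$, when they exist. The Hellinger estimate shows that

$$\sqrt{f_t(x^\pm)/f_t(x)}\ \exp\Big(C^{-1}\delta^2\sum_{j<t}F_j\Big)$$

is a supermartingale. Let $T'$ be the first time that $\sum_{j<t}F_j$ exceeds $C'\delta^{-2}\log(K/\epsilon)$, for a large constant $C'$. Except with probability $2\epsilon$, if $T'$ is finite then both ratios $f_{T'}(x^\pm)/f_{T'}(x)$ are below $\epsilon/K$. Log-concavity then excludes all points beyond $x^\pm$, so $T\le T'$.

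*Transfer to nearby levels.* Let $u$ round to $x$. If $u$ lies within the range of the grid, the chain rule bounds the Kullback–Leibler divergence of the histories up to $T\wedge T'$ by $C\nu^2\delta^{-2}\log(K/\epsilon)$. This is at most $\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $\epsilon$.

If $u$ lies outside that range, then $|u-x|\le\epsilon(1-\lambda)$. A step-by-step coupling gives total variation distance $O(\epsilon)$ for the entire trajectory under any policy.

Finally, each absorption probability of an absorbing chain on $n$ states is a ratio of polynomials in its transition probabilities, of degree at most $n$ and with nonnegative coefficients (Freidlin and Wentzell 1998, Chapter 6, §3). Changing the log-odds by $O(\delta)$ thus changes the payoff of every stationary policy by $O(n\delta)=O(\epsilon)$.

If $x$ is plausible at time $T$, the continuation of $\tilde\pi$ under $u'$ is therefore within $O(\epsilon)$ of the best continuation under $u$. If the process terminates earlier, the payoffs differ by at most $|u-u'|=O(\epsilon)$. Together with the total variation bounds, this proves (12). ∎

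## Appendix F. Proofs for Section 5

**Proof of Corollary 5.1.** The reduction in Appendix E preserves each type's return within $\epsilon\bar v$, and never overstates it. It suffices to treat the multi-model MDP. Write $W(w)$ for its initial value, and let $\delta=1/m^2$ for a large integer $m$.

For every $w\in(\delta\mathbb Z\cap[\delta,2])^K$, compute a policy whose payoff vector $v(w)$ satisfies $w\cdot v(w)\ge W(w)-\delta^2$. Put

$$D_k(w)=\big(W(w)-W(w-\delta e_k)\big)/\delta\in[0,1].$$

Since $w'\cdot v(w)\le W(w')$ for all $w'\ge0$,

$$D_k(w)-\delta\le v_k(w)\le D_k(w+\delta e_k)+\delta.$$

The value algorithm gives a number $y_k(w)\in[D_k(w)-5\delta,\,D_k(w)-\delta]$. In particular $y(w)\le v(w)$.

Fix a probability vector $b$, and consider the $m^K$ grid points with $b_k<w_k\le b_k+1/m$ for all $k$. The nonnegative differences $D_k(w+\delta e_k)-D_k(w)$ sum to at most one along each line in direction $k$. At one of these points, therefore, $|v(w)-y(w)|=O(K/m)$. There $b\cdot y(w)\ge W(b)-O(K/m)$.

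Every achievable payoff vector $v$ satisfies $b\cdot v\le W(b)$. By the minimax theorem, some convex combination of the $y(w)$ is at least $v-O(K/m)$ in every coordinate. Taking $m$ polynomial in $K/\epsilon$ completes the proof. ∎

**Proof of Proposition 5.2.** Given a 3-CNF formula on $m$ variables, create one equally likely type per clause. There is a state for each variable and for each literal, together with absorbing winning and losing states.

At a variable state all types adhere, and the two actions lead to its two literal states. At a literal state, one action leads to the winning state. The other, which is the baseline, leads to the next variable, or to the losing state after the last variable. A type has adherence one at the literals of its clause and zero at all other literals. Only the winning state pays a reward, equal to one per period.

Until it wins, a deterministic policy observes a single history, which specifies a truth assignment. Let $\alpha$ be the largest fraction of clauses that an assignment satisfies. The value of (1), divided by $\bar v$, lies between $\lambda^{2m}\alpha$ and $\alpha$.

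Take $\lambda=1-1/(200m)$, so that $\lambda^{2m}\ge0.99$. Håstad (2001) proved that distinguishing $\alpha=1$ from $\alpha\le7/8+\delta$ is NP-hard for every fixed $\delta>0$. With $\delta=0.005$, the normalized values in the two cases differ by at least $0.11$. An approximation within $\bar v/20$ would distinguish them. ∎
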